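# A Short Convergence Proof for Stochastic Semi-Proximal Mirror-Prox

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of He and Harchaoui [1] for Mirror-Prox with mini-batches and inexact prox-mappings. As in [1], the norm is arbitrary, the domain has finite Bregman radius $\Theta$, the stepsizes are at most $(\sqrt3L)^{-1}$, and the oracle is unbiased with bounded variance. We collect all the noise into one scalar and examine how a single oracle call changes it. This gives the bound in expectation and, for light-tailed oracles, a sub-Gaussian deviation bound. We recover the constants of [1] with one correction: a factor $\Theta$ in its deviation bound should be $\sqrt\Theta$. Our result implies the printed form when $\Theta\ge1$, and we show that the printed form can fail when $\Theta$ is small.

## 1 Introduction

Many learning problems combine an expected loss with two penalties,
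$$\min_{x=[x_1;x_2]}\ \mathbf E_\xi[f(x,\xi)]+h_1(x_1)+h_2(x_2),$$
where $h_1$ has a cheap proximal operator and $h_2$ is accessible through linear minimization. The Stochastic Semi-Proximal Mirror-Prox algorithm [1] treats these problems and their saddle point analogues as variational inequalities. It runs Mirror-Prox [3] with mini-batches and with the inexact prox-mappings of [2].

Its analysis follows Juditsky, Nemirovski and Tauvel [4], whose argument is still in use for batched Mirror-Prox [6]. One runs an auxiliary mirror descent on the noise [5] and invokes its regret bound. This leaves a martingale and a sum of squared norms of batch errors. Each needs its own deviation inequality, and the second also needs moment estimates for batch averages. Outside the Euclidean case such estimates carry a constant that depends on the geometry [7, 8], which [1] omits.

**The scope of this paper.** We reprove both parts of the main theorem of [1], Theorem 3.1, for arbitrary norms, batch sizes and prox accuracies.

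**Our contribution.** We bound the error, on every sample path, by a constant plus a scalar $Z$. An oracle call with weighted error $\zeta$ changes $Z$ by at most $\sqrt{8\Theta}\,\|\zeta\|_*$, and increases it on average by at most $3\mathbf E\|\zeta\|_*^2$. Both parts of the theorem follow from these two facts. The auxiliary recursion, its regret lemma, the estimates for batch averages, the second deviation inequality and the union bound are no longer needed.

The tools are classical. Lemma 4.1 is Nesterov's smoothing lemma [9]. Expanding a smooth conjugate one sample at a time is the method of Kakade, Sridharan and Tewari [10]; see [8] for mini-batches. Comparison with a noiseless prox step appears in [11], and the exponential moment computation adapts a standard one [12]. What we add is their combination into the single quantity $Z$.

## 2 Stochastic Semi-Proximal Mirror-Prox

### 2.1 The situation

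**Structured variational inequalities.** Let $E_u,E_v$ be Euclidean spaces, let $P[u;v]=u$, and let $\|\cdot\|$ be any norm on $E_u$, with dual norm $\|\cdot\|_*$. We use the assumptions of [1].

- **(A.1)** $X\subset E_u\times E_v$ is closed and convex, and $PX$ lies in a closed convex set $U$.
- **(A.2)** $\omega:U\to\mathbf R$ is continuously differentiable, and
$$V_u(s):=\omega(s)-\omega(u)-\langle\omega'(u),s-u\rangle\ge\tfrac12\|s-u\|^2\qquad(u,s\in U).$$
- **(A.3)** $F([u;v])=[F_u(u);F_v]$ is monotone, $F_v$ is constant, and $\|F_u(u)-F_u(s)\|_*\le L\|u-s\|+M$ on $U$.
- **(A.4)** On $X$, the form $\langle F_v,v\rangle$ is bounded below, and it tends to $+\infty$ when $\|v\|_2\to\infty$ with $u$ bounded.

For $x,z\in X$ we abbreviate $V_x(z)=V_{Px}(Pz)$, $\omega'(x)=\omega'(Px)$ and $\|x-z\|=\|Px-Pz\|$. We identify $\eta\in E_u$ with $[\eta;0]$.

**Stochastic oracles.** A call at $u\in U$ returns $g(u,\xi)$, where $\xi$ is a fresh independent sample. The two conditions of interest are, for all $u\in U$ and some $\sigma>0$:

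- **(C.1)** $\mathbf E\,g(u,\xi)=F_u(u)$ and $\mathbf E\|g(u,\xi)-F_u(u)\|_*^2\le\sigma^2$.
- **(C.2)** $\mathbf E\exp\{\|g(u,\xi)-F_u(u)\|_*^2/\sigma^2\}\le e$.

### 2.2 The algorithm

The $\epsilon$-prox-mapping of [2] is the set
$$P_x^\epsilon(G)=\{x'\in X:\ \langle G+\omega'(x')-\omega'(x),\,x'-z\rangle\le\epsilon\ \ \forall z\in X\}.\tag{1}$$
Fix $x^1\in X$, stepsizes $\gamma_t>0$, accuracies $\epsilon_t\ge0$ and batch sizes $m_t\ge1$. For $t=1,\dots,T$, the algorithm selects
$$y^t\in P^{\epsilon_t}_{x^t}(\gamma_t[g^t;F_v]),\qquad x^{t+1}\in P^{\epsilon_t}_{x^t}(\gamma_t[\hat g^t;F_v]).\tag{2}$$
Here $g^t$ averages $m_t$ oracle calls at $Px^t$, and $\hat g^t$ averages $m_t$ further calls at $Py^t$. Each selection is a measurable function of the samples drawn so far.

In [1], $X=X_1\times X_2$. The step is computed exactly on $X_1$, and on $X_2$ by a conditional gradient routine whose stopping test is the inequality in (1). The further assumptions (S.1)–(S.4) of [1] serve only to implement (2), so we do not need them.

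## 3 Convergence Results

### 3.1 Main Results

Put
$$\Theta=\sup_{z\in X}V_{x^1}(z),\qquad\Gamma=\sum_{t=1}^T\gamma_t,\qquad S=\sum_{t=1}^T\frac{\gamma_t^2\sigma^2}{m_t}.$$
We assume $\Theta<\infty$, since otherwise the bounds are void. The *resolution* of a run on $X'\subset X$ is
$$\mathrm{Res}(X')=\frac1\Gamma\sup_{z\in X'}\sum_{t=1}^T\gamma_t\langle F(y^t),y^t-z\rangle.$$
By monotonicity, $\mathrm{Res}(X)$ bounds the dual gap of the output $\Gamma^{-1}\sum_t\gamma_ty^t$. Define
$$\mathcal M_0(T)=\frac1\Gamma\Big(2\Theta+\frac72\sum_t\gamma_t^2\Big(M^2+\frac{2\sigma^2}{m_t}\Big)+2\sum_t\epsilon_t\Big),\qquad
\mathcal M_1(T)=\frac1\Gamma\Big(\frac72S+3\sqrt{\Theta S}\Big).$$

**Theorem 3.1.** *Assume (A.1)–(A.4), (C.1), $\Theta<\infty$ and $0<\gamma_t\le(\sqrt3L)^{-1}$. For every $X'\subset X$, the iteration (2) satisfies*
$$\mathbf E[\mathrm{Res}(X')]\le\mathcal M_0(T).\tag{3}$$
*If (C.2) also holds, then for every $\Lambda>0$,*
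$$\mathrm{Prob}\{\mathrm{Res}(X')>\mathcal M_0(T)+\Lambda\mathcal M_1(T)\}\le e^{-\Lambda^2/3}+e^{-\Lambda}.\tag{4}$$

In [1], the last term of $\mathcal M_1$ is printed as $3\Theta\sqrt S$. That factor enters through the diameter of $PX$, for which the correct bound is $\sqrt{8\Theta}$. The corresponding result [4, Theorem 1] also has the square root. When $\Theta\ge1$, (4) implies the printed inequality. In general the printed inequality is false.

**Proposition 3.1.** *There are an instance and a run satisfying all hypotheses of Theorem 3.1, including (C.2), for which (4) fails at some $\Lambda$ if $3\sqrt{\Theta S}$ is replaced by $3\Theta\sqrt S$.*

**Discussion.** The proof of Theorem 3.1 gives smaller constants than (3), and a purely sub-Gaussian bound, (10) below, that implies (4).

It also avoids the estimate $\mathbf E\|g^t-F_u(Px^t)\|_*^2\le\sigma^2/m_t$ used in [1], which (C.1) does not imply. For example, take the maximum norm on $\mathbf R^2$ as dual norm, errors with two independent uniform signs as coordinates, and $m_t=2$. Then $\sigma=1$, but the left side equals $3/4$.

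## 4 Technical Details

### 4.1 Proof of Theorem 3.1

Let $K$ be the closure of $PX$. By (A.2), $K$ lies within distance $\sqrt{2\Theta}$ of $Px^1$. It is thus a compact convex set of diameter at most $D:=\sqrt{8\Theta}$. For $x\in X$ and $\eta\in E_u$, set
$$H_x(\eta)=\max_{s\in K}\big\{\langle\eta,s\rangle-\tfrac13V_{Px}(s)\big\},\qquad\text{so that } H_x(0)=0.$$

**Lemma 4.1.** *The function $H_x$ is differentiable. Its gradient takes values in $K$ and is $3$-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$.*

*Proof.* Let $s,s'$ be the maximizers for $\eta,\eta'$. Adding their optimality conditions gives
$$\|s'-s\|^2\le\langle\omega'(s')-\omega'(s),s'-s\rangle\le3\langle\eta'-\eta,s'-s\rangle,$$
so $\|s'-s\|\le3\|\eta'-\eta\|_*$. Since $H_x(\eta')-H_x(\eta)$ lies between $\langle\eta'-\eta,s\rangle$ and $\langle\eta'-\eta,s'\rangle$, we have $\nabla H_x(\eta)=s$. ∎

**1°. A pathwise bound.** Denote the weighted batch errors by
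$$A_t=\gamma_t\big(g^t-F_u(Px^t)\big),\qquad B_t=\gamma_t\big(\hat g^t-F_u(Py^t)\big).$$
Let $p^t\in P^0_{x^t}(\gamma_tF(x^t))$ be the exact noiseless step, that is, a minimizer of $\gamma_t\langle F(x^t),\cdot\rangle+V_{x^t}(\cdot)$ on $X$. It exists by (A.2) and (A.4), and $Pp^t$ is determined by $x^t$.

Fix $t$, drop it from the notation, and write $x^+=x^{t+1}$. By (1) and the identity $\langle\omega'(x')-\omega'(x),z-x'\rangle=V_x(z)-V_{x'}(z)-V_x(x')$, we have for every $z\in X$
$$\begin{aligned}
\langle\gamma F(y)+B,\ x^+-z\rangle&\le V_x(z)-V_{x^+}(z)-V_x(x^+)+\epsilon,\\
\langle\gamma F(x)+A,\ y-x^+\rangle&\le V_x(x^+)-V_y(x^+)-V_x(y)+\epsilon,\\
\langle\gamma F(x)+A,\ y-p\rangle&\le V_x(p)-V_x(y)+\epsilon,\\
\langle\gamma F(x),\ p-x^+\rangle&\le V_x(x^+)-V_p(x^+)-V_x(p).
\end{aligned}$$
In the third line we discarded $-V_y(p)\le0$. With $a=\|y-x\|$ and $b=\|y-x^+\|$, (A.3) and the stepsize condition give
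$$\begin{aligned}
\gamma\langle F(y)-F(x),y-x^+\rangle&\le\frac{ab}{\sqrt3}+\gamma Mb\le\Big(\frac{a^2}3+\frac{b^2}4\Big)+\Big(3\gamma^2M^2+\frac{b^2}{12}\Big)\\
&\le\tfrac23V_x(y)+\tfrac23V_y(x^+)+3\gamma^2M^2.
\end{aligned}$$
Add these five inequalities with weights $1,\frac23,\frac13,\frac13,1$:
$$\begin{aligned}
\gamma\langle F(y),y-z\rangle\le{}&V_x(z)-V_{x^+}(z)+3\gamma^2M^2+2\epsilon+\langle B,z\rangle+\tfrac13\langle A,p\rangle\\
&+\big[\langle-A,y\rangle-\tfrac13V_x(y)\big]+\big[\langle\tfrac23A-B,x^+\rangle-\tfrac13V_p(x^+)\big].
\end{aligned}$$
The brackets are at most $H_x(-A)$ and $H_p(\frac23A-B)$. Their centers $x$ and $p$ are known before either batch is drawn, which is the reason for introducing $p$.

Now sum over $t$ and use $\langle\sum_tB_t,z\rangle\le H_{x^1}(\sum_tB_t)+\frac13\Theta$. We obtain
$$\Gamma\,\mathrm{Res}(X')\le C+Z,\qquad C:=\tfrac43\Theta+3M^2\sum_t\gamma_t^2+2\sum_t\epsilon_t,\tag{5}$$
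where
$$Z:=H_{x^1}\Big(\sum_tB_t\Big)+\sum_t\Big[H_{x^t}(-A_t)+H_{p^t}\big(\tfrac23A_t-B_t\big)+\tfrac13\langle A_t,p^t\rangle\Big].\tag{6}$$

**2°. One call at a time.** Number the oracle calls $i=1,\dots,n$ in order, and let $\mathbf E_i$ denote expectation given the samples before call $i$. If call $i$ belongs to iteration $t$, let $\zeta_i$ be its error multiplied by $\gamma_t/m_t$, and put $\sigma_i=\gamma_t\sigma/m_t$. Then $A_t$ and $B_t$ are the sums of the $\zeta_i$ over their batches, and
$$\mathbf E_i\zeta_i=0,\qquad\mathbf E_i\|\zeta_i\|_*^2\le\sigma_i^2,\qquad\sum_i\sigma_i^2=2S.$$

Let $f_i(\zeta)$ be the value of (6) when the sums $A_t,B_t$ are formed from $(\zeta_1,\dots,\zeta_{i-1},\zeta,0,\dots,0)$, with the points $x^t,p^t$ left unchanged. The terms of later iterations vanish because $H_x(0)=0$. So the function $f_i$ is determined before call $i$. Also $f_1(0)=0$, $f_{i+1}(0)=f_i(\zeta_i)$ and $f_n(\zeta_n)=Z$, whence
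$$Z=\sum_iY_i,\qquad Y_i:=f_i(\zeta_i)-f_i(0).$$

According as call $i$ is in the first or the second batch of iteration $t$, the gradient of $f_i$ is
$$\big(\tfrac23\nabla H_{p^t}+\tfrac13Pp^t\big)-\nabla H_{x^t}\qquad\text{or}\qquad\nabla H_{x^1}-\nabla H_{p^t},$$
with each $\nabla H$ taken at its argument in $f_i$. By Lemma 4.1, this is a difference of two points of $K$, and its Lipschitz constant is at most $\frac43+3$ or $3+3$. In both cases,
$$|Y_i|\le D\|\zeta_i\|_*,\qquad
\mathbf E_iY_i\le\mathbf E_i\big[\langle\zeta_i,\nabla f_i(0)\rangle+3\|\zeta_i\|_*^2\big]\le3\sigma_i^2.\tag{7}$$
Thus $\mathbf EZ\le6S$. Together with (5) this proves (3), since
$$C+6S+\tfrac23\Theta\le\Gamma\mathcal M_0(T).\tag{8}$$

**3°. Deviations.** Assume (C.2). If $\Theta=0$, then $Z=0$ by (7) and (4) is immediate, so let $\Theta>0$. Fix $\mu>0$ and put $\alpha=\mu D\sigma_i$ and $W=\|\zeta_i\|_*/\sigma_i$. Then $|\mu Y_i|\le\alpha W$. By (C.2) and Jensen's inequality, $\mathbf E_ie^{cW^2}\le e^c$ for $0\le c\le1$. We claim that
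$$\mathbf E_ie^{\mu Y_i}\le\exp\{3\mu\sigma_i^2+\alpha^2\}.\tag{9}$$
If $\alpha\le1$, the inequality $e^r\le r+e^{r^2}$ for real $r$ bounds the left side by $3\mu\sigma_i^2+e^{\alpha^2}$, which gives (9). If $\alpha>1$, then $\alpha W\le(\alpha^2+W^2)/2$ bounds it by $e^{(\alpha^2+1)/2}\le e^{\alpha^2}$.

Iterating (9) gives $\mathbf Ee^{\mu Z}\le\exp\{6\mu S+16\mu^2\Theta S\}$. Markov's inequality with $\mu=\rho/(4\sqrt{\Theta S})$, combined with (5), yields
$$\mathrm{Prob}\big\{\Gamma\,\mathrm{Res}(X')>C+6S+8\rho\sqrt{\Theta S}\big\}\le e^{-\rho^2}\qquad(\rho>0).\tag{10}$$
Finally take $\rho^2=\min\{\Lambda,\Lambda^2/3\}$. Then $5\rho\le3\Lambda$ and
$$3\rho\sqrt{\Theta S}\le\tfrac23\Theta+\tfrac{27}8\rho^2S\le\tfrac23\Theta+\tfrac72\Lambda S.$$
Hence $8\rho\sqrt{\Theta S}\le\frac23\Theta+\Lambda\Gamma\mathcal M_1(T)$, and (4) follows from (8) and (10). ∎

### 4.2 Proof of Proposition 3.1

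This example only justifies the corrected statement. The proof above does not use it.

Take $X=[-1,1]\times[0,\infty)$, $\omega(u)=u^2/2$, $x^1=[0;0]$ and $F\equiv[1;1]$. Let $g$ equal $-1$ or $3$ with equal probabilities. Then $L=M=0$, $\sigma=2$ and $\Theta=\frac12$. For an even integer $k$ and an integer $m$, use $\gamma_t=1/k$ in three consecutive phases.

- **(a)** Take $k$ steps with $m_t=m^2$ and $\epsilon_t=\frac1k(2+\frac1k)(1+\frac tk)$. Let $y^t$ be the exact prox point with its $v$-component raised from $0$ to $k\epsilon_t$, which (1) permits. Let $x^{t+1}=[t/k;0]$ if (2) permits it, and use the exact prox point otherwise.
- **(b)** Take $k/2$ exact steps with $m_t=m$.
- **(c)** Take $2k$ exact steps with $m_t=m^2$.

The conditional gradient routine of [1] can return these points, since its starting point is arbitrary and it stops at any point satisfying (1).

Let $\mathcal E$ be the event that $\hat g^t\le1+1/k$ throughout (a) and (c), and $\hat g^t\le0$ throughout (b). On $\mathcal E$, the choice $[t/k;0]$ is permitted at every step of (a), because $\frac1k(\hat g^t+1)(\frac tk-s)\le\epsilon_t$ for $|s|\le1$. So $Px^t$ rises linearly from $0$ to $1$ in (a), stays at $1$ in (b), and falls by at most $(1+1/k)/k$ per step in (c). Also $Py^t\ge Px^t-3/k$ and $\sum_t\epsilon_t=3+O(1/k)$. Testing with $z=[-1;0]$, phase by phase, gives on $\mathcal E$
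$$\Gamma\,\mathrm{Res}(X)\ge\big(\tfrac32+3\big)+1+2-O(1/k)=7+\tfrac12-O(1/k).$$
On the other hand, $S=\frac2{km}+\frac{12}{km^2}$. With $\Lambda=km/15$,
$$\Gamma\mathcal M_0(T)+\tfrac72\Lambda S=7+\tfrac7{15}+O(1/k+1/m).$$
The implied constants are absolute. Fix $k$ large. Then for all large $m$,
$$\Gamma\,\mathrm{Res}(X)\ge\Gamma\mathcal M_0(T)+\tfrac72\Lambda S+\tfrac1{60}\qquad\text{on }\mathcal E.\tag{11}$$

As $m\to\infty$, the conditions in (a) and (c) hold with probability tending to $1$. Each condition in (b) asks that at least three quarters of $m$ samples equal $-1$. By Stirling's formula this has probability $e^{-m(I+o(1))}$, where
$$I=\tfrac34\ln3-\ln2<0.131<\tfrac2{15}.$$
The batches are independent, so $\mathrm{Prob}(\mathcal E)=e^{-km(I+o(1))/2}$. This exceeds $e^{-\Lambda}+e^{-\Lambda^2/3}$ for large $m$. Fix such an $m$ for which (11) also holds.

Now multiply $X$, the iterates and the stepsizes by $r>0$, and the accuracies by $r^2$. The result is again a run of (2). The quantities $\Gamma\,\mathrm{Res}(X)$, $\Gamma\mathcal M_0(T)$, $S$ and $\Theta$ are multiplied by $r^2$, so the margin in (11) becomes $r^2/60$. The term $3\Lambda\Theta\sqrt S$ is multiplied by $r^3$, and for small $r$ it is below that margin. The printed threshold is then exceeded on all of $\mathcal E$. ∎
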